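# HOMOTOPY TYPES OF THE REGULAR EFFICIENT SET IN CONVEX MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

The duals of Egudo, Weir and Mond involve an index set of objectives which act as implicit equalities. This paper studies the set of efficient points at which that index set is empty. For convex semialgebraic programs with a bounded feasible set and $q\ge3$ objectives, its possible homotopy types are exactly those of the compact polyhedra of codimension at least two in $\mathbb R^{q-1}$. All of them occur for linear programs. In particular, the fundamental group is trivial for three objectives and free for four, and can be any finitely presented group for five.

## 1. Introduction

Ben-Israel, Ben-Tal and Zlobec [1] characterised optimality in convex programming by treating separately the constraints which vanish on the whole feasible set. Egudo, Weir and Mond [7] applied this idea to multiobjective programs. At an efficient point $x^*$ they minimise each objective in turn, holding the others at or below their current values, and collect in a set $Q^=(x^*)$ the objectives which then become implicit equalities. When all these scalar problems satisfy Slater's condition, $Q^=(x^*)$ is empty and the optimality conditions of Geoffrion [9] apply. We call an efficient point *regular* if $Q^=(x^*)$ is empty. The values of the regular points form the interior of the efficient frontier (Lemma 3.1).

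Much is known about the frontier as a whole. Peleg [16] and Luc [15] proved it contractible under suitable convexity and compactness assumptions. Benson [2] studied its faces, and Fruhwirth and Mekelburg [8] its shape for linear programs with three objectives. Ward [22] and Lovison and Pecci [14] related boundary points of the efficient set to problems with fewer objectives. Hamada, Hayano, Ichiki, Kabata and Teramoto [10] showed that the frontier of a smooth, unconstrained, strongly convex problem is a topological simplex under a rank condition. They also gave an example, with three objectives, in which it is pinched into two pieces.

The aim of this paper is to determine what shapes the set of regular points can take. For convex semialgebraic programs with a bounded feasible set and $q\ge3$ objectives, Theorem 3.4 shows that it has the homotopy type of a polyhedron of dimension at most $q-3$ in $\mathbb R^{q-1}$. Theorem 4.4 realises every such homotopy type by a linear program, in a way which survives perturbation of the data. We know of no earlier classification of this kind. One consequence is that no algorithm decides whether the regular efficient set of a rational linear program with five objectives is simply connected.

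## 2. Notation and preliminaries

Consider the problem

$$\text{minimise } f(x)=(f^1(x),\dots,f^q(x))\quad\text{subject to } g^i(x)\le0,\ i\in P. \tag{MP}$$

Throughout, $q\ge3$, all functions are finite and convex on $\mathbb R^n$, and the feasible set $F$ is nonempty and bounded. The problem is *semialgebraic* if $F$ and the graph of $f$ are semialgebraic, as they are for polynomial or piecewise linear data. Put $d=q-1$. Following [7], for $x^*\in F$ denote

$$F^r(x^*)=\{x\in F: f^i(x)\le f^i(x^*),\ i\ne r\},$$
$$Q^{r=}(x^*)=\{i\ne r: f^i(x)=f^i(x^*)\ \text{for all } x\in F^r(x^*)\},\qquad Q^=(x^*)=\bigcup_rQ^{r=}(x^*).$$

Let $E_0$ be the set of efficient points with $Q^=(x^*)=\emptyset$, and let $R=f(E_0)$.

The requirement $x\in F$ is not explicit in [7], but it is needed if regularity is to yield positive weights. For example, the origin is efficient for the objectives $x_1,x_2$ on the disc $x_1^2+(x_2-1)^2\le1$. The unrestricted index sets are empty there, yet the origin minimises no positively weighted sum. No theorem of [7] is used below.

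A *polyhedron* is a finite union of simplices, and $\simeq$ denotes homotopy equivalence. For collapses and regular neighbourhoods see [19]. We use the nerve theorem for finite covers by subpolyhedra [4] or by open sets [11]: if every nonempty intersection is contractible, the union is homotopy equivalent to the nerve. The next lemma is a standard consequence of the triangulation and triviality theorems for semialgebraic functions [5].

**LEMMA 2.1.** *Let $\rho\ge0$ be a continuous semialgebraic function on a compact semialgebraic set. For small $\eta>0$, the sets $\{\rho=0\}$, $\{\rho<\eta\}$ and $\{\rho\le\eta\}$ are homotopy equivalent, and $\{\rho>\eta\}$ is homeomorphic to $\{\rho>0\}$.*

The following form of the usual isotopy argument lets us pass from convex to linear data.

**LEMMA 2.2.** *Let $\psi,\chi$ be convex semialgebraic functions on $\mathbb R^d$, let $\rho=\psi-\chi$, and let $K$ be a closed cube. For all but finitely many $\eta\notin\rho(\partial K)$ the following holds. If convex functions $\tilde\psi,\tilde\chi$ are uniformly close enough to $\psi,\chi$ on $K$, then a homeomorphism of $K$ carries $\{\rho<\eta\}$ and $\{\rho>\eta\}$ onto the corresponding sets for $\tilde\rho=\tilde\psi-\tilde\chi$.*

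PROOF. Along a smooth curve $\gamma$, the derivative of a convex function, where it exists, equals $a^T\dot\gamma$ for every subgradient $a$. Hence $\rho$ is constant along semialgebraic paths in the semialgebraic set $\{p:\partial\psi(p)\cap\partial\chi(p)\ne\emptyset\}$. It therefore takes finitely many values on that set. Exclude these values, and put $\Gamma=K\cap\{\rho=\eta\}$.

For $p\in\Gamma$, separation gives a vector $v$ with $(a-b)^Tv>1$ for all $a\in\partial\psi(p)$, $b\in\partial\chi(p)$. By [18, Theorem 24.5], the inequality persists for subgradients of nearby convex functions at nearby points. A partition of unity now gives a smooth flow, supported in the interior of $K$, along which $\rho$ and all sufficiently close $\tilde\rho$ increase at rate at least one near $\Gamma$.

The flow identifies a neighbourhood of $\Gamma$ with $\Gamma\times[-\tau,\tau]$. For close enough approximations, $\rho-\eta$ and $\tilde\rho-\eta$ have the same sign outside $\Gamma\times(-\tau,\tau)$. Inside, $\{\tilde\rho=\eta\}$ is the graph of a continuous function on $\Gamma$. Sliding along the flow lines gives the homeomorphism. ∎

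## 3. Necessary conditions

Let $Y=f(F)+\mathbb R^q_+$, a closed convex set. Denote by $\Delta$ the simplex of weights $\lambda\ge0$, $\sum\lambda_i=1$, and by $\Delta_0$ the set of weights with a zero component. Put $h(\lambda)=\min_{x\in F}\lambda^Tf(x)$, and say that $\lambda\in\Delta$ *supports* $z\in Y$ if $\lambda^Tz=h(\lambda)$. The first two lemmas are elementary facts about scalarisation.

**LEMMA 3.1.** *For $z\in\partial Y$ the following are equivalent:*

(a) *$z\in R$;*

(b) *every weight supporting $z$ is positive;*

(c) *some neighbourhood of $z$ in $\partial Y$ consists of efficient values.*

PROOF. Let $z=f(x^*)$ with $x^*$ efficient. If $\lambda$ supports $z$ and $\lambda_r=0$, then each $i$ with $\lambda_i>0$ lies in $Q^{r=}(x^*)$. Conversely, if $Q^{r=}(x^*)\ne\emptyset$, the system $f^i(x)<z_i$, $i\ne r$, has no solution in $F$. Separation then gives a supporting weight with $\lambda_r=0$. Every point of $\partial Y$ has a supporting weight, and is an efficient value if that weight is positive. Thus (a) and (b) are equivalent.

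Since $\Delta_0$ is compact, (b) is an open condition, and so implies (c). If a supporting weight has $\lambda_r=0$, the points $z+te_r$, $t>0$, lie in $\partial Y$ and are not efficient values. Hence (c) implies (b). ∎

**LEMMA 3.2.** *Let $f(z)=z$ and let $F=\{z\in\mathbb R^q:a_k^Tz\ge b_k,\ k\in P\}$ be a polytope with nonempty interior, where $a_k\ne0$. Then $E_0=R$ consists of the points of $F$ at which some constraint is binding and every binding constraint has $a_k>0$.*

PROOF. The weights supporting $z\in F$ are the elements of $\Delta$ in the cone generated by the binding $a_k$. This gives one inclusion. Conversely, let $z\in R$ have the supporting weight $\lambda>0$. Some constraint is then binding. If a binding $a_k$ were not positive, the segment from $\lambda$ to $a_k$ would meet the boundary of $\mathbb R^q_+$. The cone is pointed, since $F$ has interior, so the meeting point is nonzero. This contradicts Lemma 3.1. ∎

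The loss of two dimensions comes from the next lemma. Its proof is a height function argument of the kind familiar from piecewise linear Morse theory.

**LEMMA 3.3.** *Let $U\subset\mathbb R^d$ be bounded, with complement $C$ a finite union of closed convex polyhedral sets. Suppose that some linear function $L$ has no local maximum on $C$. Then $U$ is homeomorphic to the interior of a regular neighbourhood of a polyhedron in $\mathbb R^d$ of dimension at most $d-2$.*

PROOF. Take a cube whose interior contains $\overline U$. Triangulate it so that its intersection with $C$ is a subcomplex containing every simplex which meets the boundary of the cube. Each interior vertex in $C$ is the lower end, with respect to $L$, of an edge in $C$. This remains true when $L$ is perturbed to take distinct values at the vertices.

The dual cells $\sigma^*$ of the simplices $\sigma\not\subset C$ form a complex $Z$. In the barycentric subdivision, $Z$ and $C$ are complementary full subcomplexes. Hence $U$ is homeomorphic to the interior of a regular neighbourhood of $Z$. Collapsing does not change regular neighbourhoods, so it suffices to remove by collapses all cells dual to vertices and edges.

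Treat the interior vertices $v$ in decreasing order of $L$. At $v$ we remove $v^*$ and the duals of the edges ascending from $v$. If $v\notin C$, choose an ascending edge $vu$. The cell $u^*$ is already absent, so $v^*$ collapses through $(vu)^*$. If $v\in C$, then $v^*$ and the dual of some ascending edge are absent from the start. In both cases $v^*$ and at least one such dual are now absent.

The vertices above $v$ in its link span a connected subcomplex, because this subcomplex is a deformation retract of an open hemisphere. So, as long as the dual of an ascending edge remains, there is a triangle $vuu'$ with lowest vertex $v$ such that $(vu)^*$ is present and $(vu')^*$ is absent. The cells $v^*$, $u^*$, $u'^*$ and $(uu')^*$ are also absent. Thus $(vuu')^*$ is a free face of $(vu)^*$, and we collapse this pair. Repeating this completes the step at $v$. ∎

**THEOREM 3.4 (Necessity).** (a) *If (MP) is semialgebraic, there is a polyhedron $X\subset\mathbb R^{q-1}$, possibly empty, with $\dim X\le q-3$, such that $R$ is homeomorphic to the interior of a regular neighbourhood of $X$. Moreover $E_0\simeq R\simeq X$.*

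(b) *For any problem (MP), $R$ is an increasing union of open subsets of this form. In particular $H_j(R)=0$ for $j\ge q-2$.*

PROOF. Identify $\mathbb R^d$ with $\{p\in\mathbb R^q:\sum p_i=0\}$, and put

$$\psi(p)=\max_{\lambda\in\Delta}\,(h(\lambda)-\lambda^Tp),\qquad \chi(p)=\max_{\lambda\in\Delta_0}(h(\lambda)-\lambda^Tp),\qquad\rho=\psi-\chi\ge0 .$$

The map $p\mapsto p+\psi(p)(1,\dots,1)$ is a homeomorphism onto $\partial Y$. By Lemma 3.1 it carries $\{\rho>0\}$ onto $R$. Since $R$ is bounded, $\{\rho>0\}$ lies in the interior of a cube $K$.

Fix $\eta>0$. Choose nonempty finite sets $\Lambda_1\subset\Delta\setminus\Delta_0$ and $\Lambda_0\subset\Delta_0$, the latter containing the unit vectors. Let $\tilde\psi,\tilde\chi$ be the corresponding maxima over $\Lambda_1,\Lambda_0$. The set $W=\{\tilde\psi-\tilde\chi>\eta\}$ is homeomorphic to the set of $z\in\mathbb R^q$ with

$$\min_{\lambda\in\Lambda_1}(\lambda^Tz-h(\lambda))=0,\qquad \lambda^Tz>h(\lambda)+\eta\quad(\lambda\in\Lambda_0). \tag{3.1}$$

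These points form a bounded set, since they are bounded below and lie on finitely many hyperplanes with positive normals.

Write $z=(z',z_q)$. The equation in (3.1) reads $z_q=\varphi(z')$, where $\varphi$ is convex, piecewise linear and decreasing in each variable. Thus $W$ is homeomorphic to the complement in $\mathbb R^d$ of the union of the sets

$$C_\lambda=\{z':\lambda^T(z',\varphi(z'))\le h(\lambda)+\eta\},\qquad\lambda\in\Lambda_0 .$$

If $\lambda_q=0$, then $C_\lambda$ is a half-space. Otherwise $\lambda_r=0$ for some $r<q$, and $C_\lambda+\mathbb R_+e_r\subset C_\lambda$. As $d\ge2$, there is a linear function with positive coefficients whose gradient is normal to none of these half-spaces. It has no local maximum on any $C_\lambda$. Hence $W$ has the form given by Lemma 3.3.

Take $\Lambda_0,\Lambda_1$ so dense that $|\tilde\psi-\tilde\chi-\rho|<\eta/2$ on $K$. Then $W$ misses $\partial K$, so $W\cap K$ is a union of components of $W$ and has the same form. Also

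$$\{\rho>3\eta/2\}\subset W\cap K\subset\{\rho>\eta/2\}.$$

Taking $\eta=3^{-k}$, $k=1,2,\dots$, proves (b).

In case (a), $\psi$ and $\chi$ are semialgebraic. By Lemmas 2.1 and 2.2, a suitable small $\eta$ and sufficiently dense $\Lambda_0,\Lambda_1$ make $W\cap K$ homeomorphic to $\{\rho>0\}$, and hence to $R$.

Finally, $E_0=F\cap f^{-1}(R)$. Thus $f:E_0\to R$ is a proper surjection of locally compact semialgebraic sets. Its fibres $\{x\in F:f(x)\le z\}$ are compact and convex. Such a map is a homotopy equivalence by Smale's theorem [20]. ∎

## 4. Realisation by linear programs

Put $m=q-3$ and write points of $\mathbb R^d$ as $p=(s,w)$, where $s=(s_1,s_2)$ and $w\in\mathbb R^m$. Fix a nonempty polyhedron $X\subset\mathbb R^d$ with $\dim X\le m$.

We first move $X$, up to homotopy, into the fixed branched hypersurface

$$\Sigma=\{s_2=0\}\cup\bigcup_{i=1}^m\{w_i\in4\mathbb Z\}.$$

(A different universal polyhedron is used for knotted surfaces in [12].) We then move it into the set where the maximum of $q-1$ convex functions is attained twice. Cutting the epigraph of this maximum near the resulting copy of $X$ will create the regular points.

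**LEMMA 4.1.** *$X$ is homotopy equivalent to a finite union of sets $T\times I_1\times\dots\times I_m$ contained in $\Sigma\cap\{s_1>1\}$. Here $T$ is a point, segment or convex polygon, and each $I_i$ is an integer point or a unit interval with integer ends.*

PROOF. After a rotation, each simplex $\sigma$ of $X$ is the graph, over a simplex $\bar\sigma\subset\mathbb R^m$, of an affine map $s_\sigma:\mathbb R^m\to\mathbb R^2$. Put

$$G(s,w)=\prod_\sigma\big(|s-s_\sigma(w)|^2+\operatorname{dist}(w,\bar\sigma)^2\big).$$

This function is proper and semialgebraic, has zero set $X$, and has a locally Lipschitz gradient. It has finitely many critical values, being constant along semialgebraic paths of critical points. Choose $\eta>0$ so that there is none in $(0,\eta]$ and $N=\{G\le\eta\}\simeq X$. For fixed $w$, $\log G$ is subharmonic in $s$, so $G(\cdot,w)$ satisfies the maximum principle.

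Choose $c>0$ with $\|\nabla G\|_\infty>c$ on $\{\eta/2\le G\le\eta\}$. The flow of

$$\dot p_i=-\operatorname{sign}(\partial_iG)\max\{|\partial_iG|-c,0\}$$

does not increase $G$, and carries $N$ into $\{G\le\eta/2\}$ in finite time. Let $N'$ be the union of those closed $d$-cubes of a grid of side $\gamma$ which lie in $N$. Take $\gamma$ so small that $\{G\le\eta/2\}\subset N'$, and that each $\partial_iG$ changes by less than $c/2$ within sup-distance $2\gamma$ of any point of $N$.

The flow maps $N'$ into itself. To see this, let $p$ lie in a grid cube $D\subset N$. For a short time the trajectory of $p$ changes only coordinates with $|\partial_iG(p)|\ge c/2$, each in the direction $-\operatorname{sign}\partial_iG(p)$. It therefore stays in cubes obtained from $D$ by one grid step in some of these directions. Such steps decrease $G$, so these cubes lie in $N$. As $N'$ is closed, it is invariant, and it follows that $N'\simeq N$.

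Write $N'=\bigcup_IN_I\times I$, where $I$ runs over the $m$-cubes of the grid and $N_I$ is a union of squares. The complement of $N_I$ has no bounded component, since by the maximum principle the squares of such a component would belong to $N_I$. So the components of $N_I$ are contractible. Let $A_I$ consist of one point from each, all the chosen points having different first coordinates. Then $N_I\times I$ strongly deformation retracts onto

$$(N_I\times\partial I)\cup(A_I\times I),$$

and these retractions fit together. A piecewise linear shear $(s_1,s_2)\mapsto(s_1,s_2-\beta(s_1))$ moves every $A_I$ into the axis $s_2=0$. Translate $s_1$, rescale $w$ so that the grid has side 4, and subdivide. ∎

**LEMMA 4.2.** *There are $\delta>0$, a polyhedron $X_1\simeq X$, and functions*

$$\theta_j(s,w)=\delta j^2s_1+js_2+\phi_j(w),\qquad j=0,\dots,m+1,$$

*with $\phi_j$ convex and piecewise linear, such that the following hold at each $p\in X_1$.*

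(a) *The set $J(p)$ of indices maximising $\theta_j(p)$ has at least two elements.*

(b) *For fixed $k\in J(p)$, the functions $\theta_j-\theta_k$, $j\in J(p)\setminus\{k\}$, are affine near $p$ and have linearly independent gradients.*

PROOF. Enlarge each set of Lemma 4.1 by adding $[-\kappa,\kappa]^d$, where $0<\kappa<1/2$ is so small that the nerve is unchanged. Each nonempty intersection of enlarged sets is a convex product $\Omega=T\times I_1\times\dots\times I_m$ which meets $\Sigma$. By avoiding finitely many $\kappa$, we may assume that each such $T$ either misses the axis $s_2=0$ or has an interior point on it.

Let $\zeta$ be a continuous function with $|\zeta(t)|=\operatorname{dist}(t,4\mathbb Z)$ which changes sign at each zero. Choose $M$ with $M\kappa>|s_2|+1$ on all the enlarged sets. Put

$$u_0=s_2,\qquad u_i=s_2-M\zeta(w_i)\quad(1\le i\le m),$$
$$\theta_S=\sum_{i\in S}u_i+\delta|S|^2s_1\quad(S\subset\{0,\dots,m\}),\qquad\theta_j=\max_{|S|=j}\theta_S .$$

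If $s_1>0$ and $S,S'$ are incomparable, then $\theta_{S\cup S'}+\theta_{S\cap S'}>\theta_S+\theta_{S'}$. Hence the maximising sets form a chain, as is usual for strictly supermodular functions (compare [13]). In particular they have different sizes. Let $X_1$ consist of the points of the enlarged sets at which there are at least two maximising sets. Then (a) holds.

We show that $X_1\cap\Omega$ is contractible for every $\Omega$ when $\delta$ is small. Let $A$ contain $0$ if $T$ meets the axis, and contain $i\ge1$ if $I_i$ meets $4\mathbb Z$. Then $A\ne\emptyset$, and the choices of $\kappa$ and $M$ give the following.

* For $i\notin A$, $u_i$ has no zero on $\Omega$.
* The map $(u_i)_{i\in A}$ is affine near $\Omega$, and it maps some slice $s_1=\text{constant}$ of $\Omega$ onto a neighbourhood of $0\in\mathbb R^A$.

Let $S_+=\{i\notin A:u_i>0\text{ on }\Omega\}$. For small $\delta$, every maximising set at a point of $\Omega$ has the form $S_+\cup S$ with $S\subset A$. Moreover, for any ordering $i_1,i_2,\dots$ of $A$, the slice contains a point with

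$$u_{i_k}=-\delta s_1\big(2(|S_+|+k)-1\big),\qquad k=1,\dots,|A|.$$

At this point the sets $S_+\cup\{i_1,\dots,i_k\}$, $0\le k\le|A|$, give equal values. Since $u_{i_k}$ decreases with $k$, each is the best set $S_+\cup S$ of its size. So all of them are maximising.

For each pair $S\subsetneq S'\subset A$, the points of $\Omega$ where both $S_+\cup S$ and $S_+\cup S'$ are maximising form a convex polytope. These polytopes cover $X_1\cap\Omega$. A family of them has a common point exactly when the subsets involved form a chain.

Now the chains of subsets of $A$ are the simplices of the standard triangulation of $[0,1]^A$. Our cover therefore has the same nerve as the family of open stars of the edges of this triangulation. These stars intersect in open stars. Their union is the cube with its vertices removed, which is convex and nonempty. Hence $X_1\cap\Omega$ is contractible, and another application of the nerve theorem gives $X_1\simeq X$.

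For (b), let $S_1\subset\dots\subset S_l$ be the maximising sets at $p\in X_1\cap\Omega$. Near $p$ we have $\theta_{|S_k|}=\theta_{S_k}$. Apart from multiples of $s_1$, the consecutive differences are sums of the $u_i$ over disjoint nonempty subsets of $A$. The functions $s_1$ and $u_i$, $i\in A$, are affine near $p$ with independent gradients, so (b) follows.

Finally, alter $\zeta$ far from the sets considered so that it has finitely many pieces. Write $\zeta=\zeta_1-\zeta_2$ with $\zeta_1,\zeta_2$ convex and piecewise linear. Adding $M\sum_i\zeta_1(w_i)$ to every $\theta_j$ makes each $\phi_j$ convex and preserves (a) and (b). ∎

Now put

$$\pi_j=(2\delta js_1+s_2)^2,\qquad \psi_j=\theta_j+\varepsilon\pi_j+|w|^2 .$$

For $\varepsilon>0$ each $\psi_j$ is convex, and $\psi_j+\psi_k$ is strictly convex when $j\ne k$.

**LEMMA 4.3.** *For all small $\varepsilon>0$ there is a semialgebraic set $X_2$, homeomorphic to $X_1$ and within distance one of it, at each point of which at least two of the $\psi_j$ are maximal.*

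PROOF. For $p\in X_1$, Lemma 4.2(b) gives a polynomial vector field $V_p$ with

$$\nabla(\theta_j-\theta_k)(p)^TV_p=\pi_j-\pi_k,\qquad j,k\in J(p).$$

Choose an open ball about $p$ such that, on the closed ball of twice the radius, these differences $\theta_j-\theta_k$ are affine and no index outside $J(p)$ is maximal. Cover $X_1$ by finitely many of the smaller balls. A Lipschitz semialgebraic partition of unity near $X_1$ combines their fields into a compactly supported Lipschitz field $V$. For small $\varepsilon$, $\Phi=\mathrm{id}+\varepsilon V$ is a semialgebraic homeomorphism of $\mathbb R^d$.

Let $p'$ lie in a fixed neighbourhood of $X_1$ on which the partition sums to one. Let $J'$ be the intersection of the sets $J(p)$ belonging to the chosen balls which contain $p'$. For small $\varepsilon$, uniformly in $p'$, the maximisers of $\psi_j(p')$ and of $\theta_j(\Phi(p'))$ lie in $J'$. Also

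$$(\theta_j-\theta_k)(\Phi(p'))=(\psi_j-\psi_k)(p'),\qquad j,k\in J'.$$

The two sets of maximisers are therefore equal, and we may take $X_2=\Phi^{-1}(X_1)$. ∎

**THEOREM 4.4 (Sufficiency).** *Let $X\subset\mathbb R^{q-1}$ be a nonempty polyhedron with $\dim X\le q-3$. There is a linear program with $q$ objectives, $q$ variables and rational coefficients, whose feasible set is bounded and has nonempty interior, such that $E_0\simeq X$. All sufficiently small perturbations of its coefficients leave $E_0$ unchanged up to homeomorphism.*

PROOF. Fix a cube $K$ containing all points within distance two of $X_1$. For $a\in\mathbb R^d$ put

$$\ell_r(a)=a_1/\delta-2ra_2+r^2,\qquad r=0,\dots,m+1 .$$

If $a\in\partial\psi_j(p)$, then $(a_1,a_2)=(\delta j^2,j)+\tau(2\delta j,1)$, where $\tau=2\varepsilon(2\delta js_1+s_2)$. Hence $\ell_r(a)=(j-r)^2+2\tau(j-r)$. Choose $\varepsilon$ in Lemma 4.3 so small that $|\tau|\le1/4$ on $K$. Then

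$$\ell_j(a)=0,\qquad\ell_r(a)\ge\tfrac12\quad(r\ne j),\qquad\text{for } a\in\partial\psi_j(p),\ p\in K. \tag{4.1}$$

Let $\psi=\max_j\psi_j$. Consider the affine functions

$$p'\mapsto\psi(p)+\tfrac12(a+b)^T(p'-p), \tag{4.2}$$

where $p\in X_2$, the indices $j\ne k$ are maximal at $p$, $a\in\partial\psi_j(p)$ and $b\in\partial\psi_k(p)$. They form a compact semialgebraic family; let $\chi$ be their maximum. By (4.1), every $\ell_r$ is at least $1/4$ at their gradients.

The function (4.2) supports the strictly convex function $\frac12(\psi_j+\psi_k)\le\psi$ at $p$. It therefore lies below $\psi$ and meets it only at $p$. Thus $\psi-\chi$ is nonnegative, with zero set $X_2$.

Approximate $\psi$ on $K$ by a maximum $\tilde\psi$ of finitely many affine functions, each supporting some $\psi_j$ at a point of $K$. Approximate $\chi$ by a maximum $\tilde\chi$ of finitely many functions (4.2). By Lemmas 2.1 and 2.2 we can choose a small $\eta>0$, and then the approximations, so that

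$$W=K\cap\{\tilde\psi<\tilde\chi+\eta\}\simeq X_2\simeq X,\qquad \tilde\psi>\tilde\chi+\eta\ \text{ on }\partial K,$$

and so that further small changes of $\tilde\psi,\tilde\chi$ preserve $W$ up to homeomorphism.

For large $t_0$ consider the polytope

$$F=\{(p,t)\in\mathbb R^q:\ p\in K,\ \ t\ge\tilde\psi(p),\ \ t\ge\tilde\chi(p)+\eta,\ \ t\le t_0\}.$$

Call the linear constraints arising from $\tilde\chi$ *cuts*. The points of $F$ at which some constraint is binding, and only cuts are binding, form the graph of $\tilde\chi+\eta$ over $W$. Since $\tilde\psi>\tilde\chi+\eta$ near $\partial K$, this description survives small changes of all the coefficients. Use this freedom to tilt the constraints $p\in K$ so that their inner normals have negative last coordinate.

A constraint $t\ge a^Tp+b$ has inner normal $(-a,1)$. Define a $q\times q$ matrix $B$ by

$$B(-a,1)=\big(\ell_0(a)-\tfrac18,\ \dots,\ \ell_{m+1}(a)-\tfrac18,\ 1\big),\qquad a\in\mathbb R^d .$$

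If $\nu$ is the inner normal of a cut, then $B\nu>0$. For every other constraint, $B\nu$ has a negative component: this follows from (4.1) for the constraints arising from $\tilde\psi$, and from the last coordinate for the rest. Perturb $B$ so that it is invertible and these strict inequalities still hold.

Substitute $(p,t)=B^Tz$ and take $z_1,\dots,z_q$ as the objectives. The normals become $B\nu$, so the cuts are exactly the constraints with positive normals. By Lemma 3.2, $E_0$ is homeomorphic to $W$.

All the conditions used are stable under small changes of the constraints. A small change of the objectives amounts to a change of variables close to the identity. This proves the last assertion, and allows the coefficients to be taken rational. ∎

We use three known results to draw consequences.

* For $k\ge2$, a finite complex of dimension at most $k$ is homotopy equivalent to a polyhedron of dimension at most $k$ in $\mathbb R^{2k}$ (Stallings [21]; see also [6]).
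* A product of $k$ nonabelian free groups cannot act properly discontinuously on a contractible manifold of dimension less than $2k$ [3].
* No algorithm decides whether a finitely presented group is trivial (the Adian–Rabin theorem [17]).

**COROLLARY 4.5.** *Each of the following holds both for semialgebraic problems (MP) and for linear ones.*

(a) *Up to homeomorphism, the sets $R$ are exactly the finite disjoint unions of open discs when $q=3$, and of open orientable three-dimensional handlebodies when $q=4$.*

(b) *When $q=5$, the homotopy types of $E_0$ are exactly those of finite complexes of dimension at most two. Every finitely presented group occurs as the fundamental group.*

(c) *For $k\ge2$, the least $q$ for which every finite complex of dimension $k$ is homotopy equivalent to some $E_0$ is $2k+1$.*

PROOF. The open regular neighbourhoods of finite sets in $\mathbb R^2$ and of graphs in $\mathbb R^3$ are the spaces listed in (a), and they are determined by their homotopy types. So (a) follows from Theorems 3.4 and 4.4. Together with Stallings' theorem, these theorems give (b) and show that $2k+1$ objectives suffice in (c). If $R$ is homotopy equivalent to a product of $k$ figure-eight graphs, its universal cover is a contractible manifold of dimension $q-1$. Hence $q-1\ge2k$ by [3]. ∎

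**COROLLARY 4.6.** *No algorithm decides whether $E_0$ is simply connected, given a rational linear program with five objectives and a bounded feasible set.*

PROOF. From such a program one can compute a finite complex homotopy equivalent to $E_0$. Given a finite group presentation, enumerate the programs with $E_0$ connected. In parallel, search for Tietze transformations from presentations of their fundamental groups to the given one. The search ends, by Corollary 4.5(b) and the rationality in Theorem 4.4. A test for simple connectivity would therefore decide whether the group is trivial. ∎

REMARKS. (i) The programs of Theorem 4.4 satisfy Slater's condition. For them $E_0$ is exactly the set of efficient points at which all $q$ scalar problems of [7] satisfy that condition. The topology thus comes from the implicit equalities among the objectives, and a small perturbation of the data cannot remove it.

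(ii) With four objectives the problem in Corollary 4.6 is decidable. The fundamental group of each component is then free, so it is enough to compute homology.

(iii) For $q\ge5$ we have classified homotopy types only; we have not shown that every regular neighbourhood allowed by Theorem 3.4 occurs up to homeomorphism. For convex data which are not semialgebraic, we have proved only the restriction in Theorem 3.4(b).
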